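# Nonogram: Asymptotically Optimal Estimation in Almost Linear Time on Random Boards of Density at Least One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a Nonogram has a forced cell is co-NP-complete, and experiments show a peak in difficulty on random boards of medium density. We study $N\times N$ boards whose cells are filled independently with a fixed probability $p<1$. For every $p\ge0.4998$, a randomized algorithm running in time $N^{2+o(1)}$ computes the fraction of solutions that fill each cell, with mean squared error $o(1)$. It therefore gives the right value to all but $o(N^2)$ of the forced cells in expectation, although it does not certify them. The same holds at every density where the row and column descriptions share $\Omega(N^2)$ bits of information. At any remaining density, $o(N^2)$ suitably chosen misprints make the descriptions asymptotically useless for predicting cells. So at every fixed density, an almost linear algorithm predicts cells asymptotically as well as any method that tolerates $o(N^2)$ misprints.

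**Keywords:** Nonogram · Combinatorial Puzzles · Phase Transition · Average-Case Complexity

## 1 Introduction

A Nonogram hides a picture on a grid. For each line, meaning a row or column, the player is told its *description*: the lengths of its runs of filled cells, in order. A solution is any picture with these descriptions, and deciding whether one exists is NP-complete [12]. Random puzzles have been studied by experiment [2], and single random lines by asymptotic analysis [3].

Foote and Krizanc [7] ask why such a hard puzzle is playable. They call a cell *inferable* if it has the same value in all solutions, and they show that detecting such a cell is co-NP-complete. On random boards of side at most 25, they observe that the proportion of filled cells inferred climbs to almost one at a density between 0.39 and 0.42. The work of a SAT solver peaks there. This leaves open whether large boards have a hard phase, a range of densities at which the descriptions reveal more than an efficient method can extract.

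We rule out such a phase, for the task of predicting cells, at all densities $p\ge0.4998$. This includes the uniformly random board. The algorithm needs only that the row and column descriptions be *redundant*, in the sense of sharing $\Omega(N^2)$ bits. Wherever redundancy fails, no method that tolerates $o(N^2)$ adversarial misprints predicts cells asymptotically better than the constant guess $p$.

The closest general result is due to El Alaoui and Montanari [6]. They show that local algorithms are optimal on grids when each observation concerns two known neighbouring sites and a small positive fraction of the sites is revealed. El Alaoui [5] uses a weaker form of side information for a synchronization problem. A Nonogram has no revealed cells, and the player does not know which cells a given number describes.

Several of our tools have precedents. Martinsson [9] compares the entropy of a picture with that of its clues for jigsaw puzzles. Decoding outward from a boundary is the mechanism of spatial coupling [8]. Adding noise to neutralize data-dependent choices is familiar from adaptive data analysis [4]. Our proof of optimality combines Montanari's pinning argument [11] with the fluctuation argument of Aizenman and Wehr [1]. A Nonogram gadget makes this possible: it occurs by chance, can be recognized from the descriptions, and acts like a revealed block.

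In Section 2 the estimation problem is defined and redundancy is established. Section 3 locates the runs, Section 4 builds the gadgets, and Section 5 proves optimality. Section 6 treats densities without redundancy.

## 2 Dense Descriptions are Redundant

Fix $p\in(0,1)$, and put $q=1-p$ and $h=-p\log p-q\log q$. Logarithms are natural and distances are in the maximum norm. Constants and algorithms may depend on $p$, and arithmetic has unit cost.

Let $X_u$, $u\in\mathbb Z^2$, be independent Bernoulli($p$) variables, with 1 meaning filled. The board is $\{1,\dots,N\}^2$. All solutions have the same number of filled cells, so given its descriptions the board is uniform among the solutions. The ESTIMATION problem is the following.

*INSTANCE:* The row descriptions $R$ and column descriptions $C$ of the board.

*QUESTION:* For each cell $u$, what is the fraction $m_u=\mathbb E[X_u\mid R,C]$ of solutions that fill $u$?

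A cell is inferable exactly when $m_u\in\{0,1\}$.

Number the filled cells of a line consecutively, starting from 1 at the edge of the board. The *tape* of the line has $\tau_k=1$ if filled cells $k$ and $k+1$ are adjacent, and $\tau_k=0$ otherwise. If the line has $k$ filled cells on the board, its description is equivalent to $(k,\tau_1,\dots,\tau_{k-1})$. The *pointer* at a cell $u$ is the number $a$ of the last filled cell before $u$. Revealing cells in order gives the following fact.

**(F)** The bits $\tau_{a+1},\tau_{a+2},\dots$ are independent Bernoulli($p$) variables, independent of $X_u$ and all earlier cells. The mirror statement holds for $\tau_{a-1},\tau_{a-2},\dots$. The bit $\tau_a$ is the product of $X_u$ and the preceding cell.

A line through a box $B$ has an *entry pointer* $a$ at its first cell in $B$ and an *exit pointer* $a'$ at its first cell after $B$. Its *segment* is $(\tau_a,\dots,\tau_{a'})$. The segments are determined by $X_B$ and the *ring* of cells adjacent to $B$.

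We use Pinsker's inequality in the following form, for binary $Y$:
$$\mathbb E\big(\mathbb E[Y\mid Z,T]-\mathbb E[Y\mid Z]\big)^2\le \tfrac12 I(Y;T\mid Z).\tag{1}$$

**Lemma 1.** *Let $I_N=I(R;C)$. The limit $\iota=\lim I_N/N^2$ exists, and*
$$\mathbb E\log(\text{number of solutions})=\big((1-2p)h+\iota+o(1)\big)N^2.\tag{2}$$
*If $p\ge0.4998$, then $\iota>0$.*

*Proof.* The left side of (2) is the conditional entropy $H_N$ of the board given $(R,C)$. Cut the board into $L\times L$ boxes. The descriptions of the boxes are determined by $(R,C)$ and the number of filled cells in each line of each box. Hence
$$H_N\le (N/L)^2\big(H_L+2L\log(L+1)\big)+2NL\log2,$$
so $H_N/N^2$ converges.

A description and the first $\lfloor pN\rfloor$ tape bits determine each other, given extra data of entropy $O(\sqrt N)$. By (F), $H(R)=H(C)=phN^2+o(N^2)$. Also $H(R,C)=hN^2-H_N$. This proves that $\iota$ exists and satisfies (2).

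Suppose that a $2\times2$ box is a checkerboard and its eight side neighbours are empty. This has probability $2p^2q^{10}$, and switching to the other checkerboard preserves all descriptions. The top left cell of the box then has entropy $\log2$ given $(R,C)$ and everything outside the box. The chain rule in reading order gives
$$(1-2p)h+\iota\ge2p^2q^{10}\log2 .$$
So $\iota>0$ for $p\ge1/2$. For $0.4998\le p\le1/2$, the right side exceeds $0.00048\log2$, while $(1-2p)h\le0.0004\log2$. ∎

**Theorem 1.** *Suppose $\iota>0$, as holds for every $p\ge0.4998$. A randomized algorithm, given $(R,C)$, outputs in time $N^{2+o(1)}$ numbers $\hat m_u$ with*
$$\sum_u\mathbb E(\hat m_u-m_u)^2=o(N^2).$$
*In particular, rounding $\hat m_u$ gives the wrong value to $o(N^2)$ inferable cells in expectation. Moreover, for every $\varepsilon>0$, the expected number of cells with $m_u>1-\varepsilon$ is $\Omega(N^2)$.*

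Sections 3–5 prove this theorem and assume $\iota>0$.

## 3 Runs can be Located

A guess for a pointer is *$A$-accurate* if its error is at most $A$. Redundancy lets us improve any sufficiently coarse guesses.

**Lemma 2.** *For large $A$, there is a randomized procedure that estimates a pointer at a cell $u$ in time $\exp(O(\log^4A))$. It is given the tapes within distance $A^{1.2}$ of $u$, and consults at most $A$ guesses for pointers within that distance. The guesses may depend on $X$ in any way. With probability at least $1-\exp(-A^{1/20})$, either a consulted guess is not $A$-accurate or the estimate is $A^{2/3}$-accurate.*

*This remains true if the law of $X$ is replaced by one whose relative density is at most 2 on every set of at most $A^{1.2}$ cells.*

*Proof.* Consider the row pointer. Put $b=\lceil\log^2A\rceil$, $M=\lceil Ab^2\rceil$ and $D=\lceil A^{1.01}\rceil$.

A *trial* at a cell $z$ of the row chooses $i$ uniformly from $\{1,\dots,b\}$. Let $Q$ be the $b\times b$ box whose $i$th row starts at $z$. For each column of $Q$ and each of its first $i-1$ rows, add an independent uniform integer from $[-M,M]$ to the guessed entry pointer. Read the *window* of $4M+1$ tape bits centred at the result, treating unavailable bits as 0. Let $V$ consist of $i$ and these windows. Let $a$ be the pointer at $z$ and put $\omega=(\tau_{a+1},\dots,\tau_{a+b})$. We first study an *ideal* trial, in which the guesses are exact.

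*The windows predict $\omega$.* Fix $Q$. Let $V_1,\dots,V_b$ be windows for all its rows and $V^c$ the windows for its columns. A window and two integers, each with at most $4M+1$ values, determine the description of that line of $Q$. Rows are independent, so
$$\sum_{i=1}^b I(V_i;V_1,\dots,V_{i-1},V^c)=I(V_1,\dots,V_b;V^c)\ge I_b-4b\log(4M+1).$$
By (F), the bits of row $i$ other than $\tau_a$ and $\omega$, indexed relative to $a$, are jointly independent of $\tau_a$, $\omega$ and the other windows. Replacing $V_i$ by $\omega$ therefore loses at most $\log2$ in each term. As $\log M=o(b)$, we get $I(\omega;V)\ge\iota b/2$.

Say that a word $y$ *passes* if $\mathbb P(\omega=y\mid V)\ge e^{\iota b/4}\,\mathbb P(\omega=y)$ in the ideal trial. The logarithm of this likelihood ratio is at most $O(b)$, and at $y=\omega$ its mean is at least $\iota b/2$. So $\omega$ passes with probability at least some constant $c>0$.

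For a fixed offset with $|k-a|>b$, the word $(\tau_{k+1},\dots,\tau_{k+b})$ is independent of $V$ and distributed as $\omega$. By Markov's inequality it passes with probability at most $e^{-\iota b/4}$.

*The procedure.* A trial *votes* for the least $k$ within $A$ of the guess at $z$ whose word passes, if there is one. For $1\le j\le A^{0.1}$, run a trial $jD$ steps to the right of $u$ and subtract $pjD$ from its vote. Output the rounded median.

To evaluate the test, sum over the fillings of $Q$ and its ring. Given such a filling, the tape bits outside the segments are independent. This gives the stated running time.

*Reduction to ideal trials.* For each window, add the error of the guess to the noise, and reduce the sum modulo $2M+1$ to a number $U\in[-M,M]$. These numbers are independent and uniform, and independent of $X$. They define an ideal trial. If the guesses are $A$-accurate and every $|U|\le M-A$, its windows are the real ones.

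Call this ideal trial *wrong* if any of the following occurs:

1. Some $|U|$ exceeds $M-A$.
2. On some line of $Q$, the cells at distance less than $D/2$ from $z$ include at most $3M$ filled cells on one side of the entry.
3. A word with $b<|k-a|\le2A$ passes.

Call it *right* if it is not wrong and $\omega$ passes. A trial is wrong with probability $o(1)$ and right with probability at least $c-o(1)$. Its status depends only on its own random choices and on cells at distance less than $D/2$. The statuses are thus independent, and right trials outnumber wrong ones except with probability $\exp(-\Omega(A^{0.1}))$.

With accurate guesses, every right trial votes, and only a wrong trial can vote more than $b$ from its pointer. By Hoeffding's inequality, the pointer at each trial $j$ exceeds the pointer at $u$ by $pjD\pm A^{0.6}$, except with probability $\exp(-\Omega(A^{0.09}))$. Outside these exceptions the median is $A^{2/3}$-accurate.

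Given the ideal random choices, the exceptional event involves at most $A^{1.2}$ cells. This proves the last assertion too. ∎

By symmetry the procedure also handles columns. It can look left instead of right, and below instead of above.

**Lemma 3.** *Suppose that every pointer in a box has a guess that is $A_0$-accurate except with probability $\varepsilon_0$, where $A_0$ is large. In time $\exp(O(\log^4A_0))$ per cell we obtain estimates $\hat a$, for all cells at distance at least $2A_0^{1.2}$ from the sides, with*
$$\mathbb P(|\hat a-a|>t)\le C_1e^{-t^{1/21}}+A_0^3\varepsilon_0\qquad(t\ge0).\tag{3}$$
*Here $C_1\ge1$ depends only on $p$.*

*Proof.* Apply Lemma 2 at the scales $A_{k+1}=A_k^{2/3}$, down to a large constant. At scale $A_k$, truncate each change of a guess to at most $A_k$. If the old guess is accurate, truncation only helps.

The failure probabilities satisfy $\varepsilon_{k+1}\le\exp(-A_k^{1/20})+A_k\varepsilon_k$. Since $\prod A_k\le A_0^3$, induction gives $\varepsilon_{k+1}\le2\exp(-A_k^{1/20})+A_0^3\varepsilon_0$. If a guess at stage $k$ is $A_k$-accurate, its final error is at most $3A_k$. Use the first stage with $3A_k\le t$. The constant $C_1$ covers the bounded $t$ for which there is no such stage. ∎

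**Lemma 4.** *From $(R,C)$, in time $N^{2+o(1)}$, we can estimate the pointers at all cells outside a margin of width $(\log N)^{O(1)}$, so that (3) holds with last term $N^{-\omega(1)}$.*

*Proof.* Put $A=(\log N)^{40}$ and $\rho=\lceil A^{1.2}\rceil$. Call a cell *interior* if both coordinates lie in $(\rho,N-\rho]$. Process the interior cells in increasing order of coordinate sum. At each one, apply Lemma 2 to both pointers, looking toward the centre of the board. Every line consulted then contains interior cells.

When a guess at $z$ is needed, let $z'$ be $3\rho$ steps earlier on the line. If $z'$ is interior, it has already been processed, and we use its estimate plus $3p\rho$. Otherwise $z$ is among the first $4\rho$ cells of the line, and we use $p$ times the number of cells before it. Guesses are rounded.

With probability $1-N^{-\omega(1)}$, no application of Lemma 2 fails, and the number of filled cells in every interval of length at most $4\rho$ is within $A/2$ of its mean. By induction, all guesses and estimates are then $A$-accurate. Finish with Lemma 3. ∎

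## 4 Gadgets can be Recognized

Let $n$ be large, $w=n^2+1$ and $\Delta=n/10$. A position $x\in\{1,\dots,w\}$ is *within $d$ of an end* if $x\le d$ or $x>w-d$.

For each residue $c$, consider the $w\times w$ pattern whose empty cells are those with $j\equiv ni+c\pmod w$. We call these cells *anchors*. The pattern is a *gadget* if no anchor has both coordinates within $2\Delta$ of an end. Gadgets have the following properties.

1. Each line has one anchor. So each gadget has probability $\eta=(p^{w-1}q)^w=e^{-O(w^2)}$.
2. Anchors are at distance at least $n$, even cyclically. Indeed, their differences lie in the lattice generated by $(1,n)$ and $(n,-1)$.
3. Exactly four boundary cells are empty, and none is a corner. We call them *notches*.
4. There are at least $w/2$ gadgets, since each of the at most $16\Delta^2$ cells near the corners excludes one $c$. Different gadgets have disjoint notches.

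Fix a gadget $G$ and a $w\times w$ box $B$. Suppose that a line of $G$ has $l$ filled cells before its anchor and $r$ after it. A *placement* of this line is an interval anywhere on the corresponding line of $X$ that consists of $l$ filled cells, a nonempty *gap* of empty cells, and $r$ filled cells. If $l=0$ or $r=0$, the gap must be one cell.

The *spill* $\sigma$ of a placement is the number of its cells outside $B$. Spill zero means that the placement is exactly the line of $G$. Comparing the endpoints of the placement with those of $B$ gives:

**(S)** If $\sigma<w$, the gap lies within $\sigma$ of the anchor. In all cases, each empty cell of the line in $B$ is within $\sigma$ of the anchor or of an end.

**Lemma 5.** *Suppose that $X$ contains placements of all $2w$ lines, and that $t$ of them have positive spill. Then the total spill is at least $tn/204$.*

*Proof.* Call a line *loose* if its spill is at least $\Delta$. Call an anchor *disturbed* if one of its two lines has positive spill. There are at least $t/2$ disturbed anchors.

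*Charge* an anchor to a loose line of spill $\sigma$ if it is within $\Delta$ of that line, and its projection onto the line is within $\sigma$ of the line's anchor or of an end. By property 2, these projections are at least $n$ apart. So the line is charged at most $4\sigma/n+3\le34\sigma/n$ times. It remains to show that the disturbed uncharged anchors are at most twice as numerous as the charged anchors.

Let $o$ be disturbed and uncharged. Neither of its lines is loose. We claim that $X$ has an empty cell $z\ne o$ in $B$, on a line of $o$ and within $\Delta$ of $o$. By symmetry, assume that $o$ is not within $2\Delta$ of an end of its row. If the row has positive spill, its gap supplies $z$.

Otherwise $o$ is empty and its column has positive spill. The gap of the column cannot lie outside $B$, since the long filled interval next to it would then cover $o$. If the gap avoids $o$, it supplies $z$. If it contains $o$, it has at least two cells. Then $l,r\ge1$, and a neighbour of $o$ serves as $z$. This proves the claim.

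Let $\lambda$ be the line through $z$ perpendicular to $oz$, and let $o'$ be its anchor. By property 2, $z$ has cyclic distance at least $n$ from $o'$. If $\lambda$ were loose, (S) would make $o$ charged. So $\lambda$ is not loose. Then (S) shows that $\lambda$ has positive spill and that $z$ is within $\Delta$ of one of its ends.

Thus every disturbed uncharged anchor is within $\Delta$ of a side of $B$. The anchor $o'$ is disturbed. By the cyclic separation and the corner condition on $o$, it is not within $\Delta$ of any side. Hence $o'$ is charged. By property 2, each of the two lines of $o'$ arises from at most one $o$. ∎

Let $S$ be the vector of the $2w$ entry pointers of $B$, and put $W=w^{50}$.

**Lemma 6.** *Let $w$ be large. Suppose that each entry of $S$ has an estimate that is $W$-accurate except with probability $2C_1e^{-W^{1/21}}$. Suppose also that the law of the cells within $W^2$ of $B$ has relative density at most 2. From the tapes and estimates we can compute an event $\mathsf{Found}$ and a vector $\hat S$ with the following property. Outside an event $\mathsf{Bad}$ of probability at most $\eta w^{-3}$, $\mathsf{Found}$ holds if and only if $X_B=G$, and in that case $\hat S=S$.*

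*Proof.* A *signature* of a line is an index $k$ with $\tau_k=0$ and with $\tau_j=1$ for $k-l<j<k$ and for $k<j<k+r$. Let $\mathsf{Found}$ say that every line has a signature with $k-l$ within $W$ of its estimate. Let $\hat S$ list the least such values $k-l$.

A signature gives a placement, and if that placement has spill zero, then $k-l$ is the entry pointer. Conversely, if $X_B=G$, the entry pointer plus $l$ is a signature. It therefore suffices to let $\mathsf{Bad}$ be the union of three events:

- Some estimate is not $W$-accurate.
- Some line has fewer than $4W$ filled cells among the $W^2$ cells on one side of $B$.
- Within distance $W^2$ of $B$ there are placements of all lines with positive total spill.

The first two have probability $O(w\exp(-w^{50/21}))=o(\eta w^{-3})$.

For the third, fix the positions of the placements, with total spill $\sigma$. The row placements have probability at most $\eta$. The spilled cells of the columns lie outside these rows. The same is true with rows and columns exchanged. So the probability is at most $2\eta\theta^{\sigma/2}$, where $\theta=\max(p,q)$. A line has at most $9W^4$ possible placements. By Lemma 5, the third event has probability at most
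$$2\eta\sum_{t\ge1}\big(18wW^4\theta^{n/408}\big)^t=o(\eta w^{-3}).\qquad∎$$

## 5 Local Estimation is Optimal

We compare a player who sees more than the descriptions with a player who sees only a short excerpt of them. Their errors turn out to have the same limit.

### 5.1 Two Benchmarks

Let $\mathcal F_B$ be the information consisting of the cells outside a box $B$ and the segments of $B$. It decreases as $B$ grows, and it determines $(R,C)$ when $B$ lies in the board. The law of $X_B$ given $\mathcal F_B$ depends only on the ring and the segments.

Let $B_r(u)$ be the box of radius $r$ about $u$. The numbers $v_r=\mathbb E\operatorname{Var}(X_u\mid\mathcal F_{B_r(u)})$ increase to a limit $v$, and
$$N^{-2}\sum_u\mathbb E(X_u-m_u)^2\ge v-o(1).\tag{4}$$

For the second benchmark, let $\Lambda$ be an $L\times L$ box and $\nu=\lceil L^{1.2}\rceil$. Its *excerpt* $Z$ lists, for each line through $\Lambda$, the word
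$$\tau_{a-U},\dots,\tau_{a'+U'}.$$
Here $a,a'$ are the entry and exit pointers. The paddings $U,U'$ are independent Binomial$(\nu,1/2)$ variables, which are not shown. The *loss* of an estimator $g\in[0,1]^\Lambda$ is $L^{-2}\sum_{u\in\Lambda}(X_u-g_u)^2$. Put
$$\Phi_L=L^{-2}\sum_{u\in\Lambda}\operatorname{Var}(X_u\mid Z),\qquad\varphi_L=\mathbb E\,\Phi_L.$$

*Estimates give excerpts.* Given estimates of the $4L$ pointers, add binomial paddings to them and read off the words. If $P$ is the binomial mass function, then
$$\sum_k\Big(\sqrt{P(k)}-\sqrt{P(k-1)}\Big)^2\le\sum_k\frac{(P(k)-P(k-1))^2}{P(k)+P(k-1)}=\frac2{\nu+1}.$$
A shift by $d$ therefore costs at most $2d^2/\nu$ in squared Hellinger distance, and this distance is subadditive over independent coordinates. If all errors are at most $L^{0.05}$, the effective paddings are within total variation $\sqrt{8L^{-0.1}}$ of their proper law.

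Couple conditionally on $X$ and the estimates. The words we read then equal a true excerpt except with probability $o(1)$ as $L\to\infty$, provided that each error exceeds $L^{0.05}$ with probability $o(1/L)$. For several boxes, the true paddings can be taken independent of each other and of $X$.

*Excerpts give estimates.* Index each word of $Z$ from its start. The guess $\nu/2+pj$ for the pointer $j$ steps into $\Lambda$ is $L^{0.65}$-accurate except with probability $\exp(-\Omega(L^{0.1}))$. Let $\Lambda'\subset\Lambda$ be a square box with margin $L^{0.9}+O(1)$. Lemma 3 applies on $\Lambda'$ and its ring. Errors never exceed $3L^{1.2}$, so for large $L$ the last term of (3) can be absorbed:
$$\mathbb P(|\hat a-a|>t)\le2C_1e^{-t^{1/21}}\qquad(t\ge0).\tag{5}$$

**Lemma 7.** *$\Phi_L$ converges in $L^1$ to a constant $\varphi$.*

*Proof.* Fix $\ell$ and cover all but $o(L^2)$ cells of $\Lambda$ by disjoint $\ell\times\ell$ boxes in $\Lambda'$. Using (5), produce their excerpts from $Z$, and estimate each cell by its conditional mean given the excerpt of its box. The expected fraction of failed couplings is at most $\varepsilon_\ell+o(1)$, where $\varepsilon_\ell\to0$.

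The losses for the true excerpts form a stationary function of independent variables. By the ergodic theorem their average tends to $\varphi_\ell$ in $L^1$. Now $\Phi_L$ is at most the conditional mean, given $Z$, of the loss of our estimator. Hence
$$\limsup_{L\to\infty}\mathbb E(\Phi_L-\varphi_\ell)^+\le\varepsilon_\ell .$$
It follows that $\varphi_L$ has a limit $\varphi$ and that $\mathbb E(\Phi_L-\varphi)^+\to0$. Together these give the lemma. ∎

We will prove $\varphi\le v$.

### 5.2 Planting Gadgets

Fix a large $w$ and a constant $K$, and let $L\to\infty$. Choose $\Lambda'$ so that it is tiled by $w\times w$ *blocks*, and let $\mu$ be the law of a block. For a pattern $x$, let $G(x)$ be the first gadget whose notches are all empty in $x$, or a fixed gadget if there is none. By property 4, the latter case has $\mu$-probability at most $(1-q^4)^{w/2}$. Let $\gamma$ be the law of $G(x)$ under $\mu$.

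Given a set $\mathcal B$ of blocks and $\delta\le K/L$, let $\mathbb P_\delta$ give the blocks of $\mathcal B$ the law $\mu_\delta=(1-\delta)\mu+\delta\gamma$, independently. Everything else is unchanged. Then
$$\mathbb E_0\big(d\mathbb P_\delta/d\mathbb P_0\big)^2\le\exp(\delta^2L^2/\eta).\tag{6}$$
On any $t$ cells the relative density is at most $(1+\delta/\eta)^t$. This is at most 2 for $t\le L^{0.78}$, which covers every use of Lemma 2. It is bounded for $t\le L$, which covers the initial guesses. So (5) and Lemma 6 hold under $\mathbb P_\delta$.

**Lemma 8.** *There is $\beta=O(1/w)$, independent of $K$, such that the following holds for large $L$. Let $T$ be a finite-valued function of the paddings and of the cells outside the blocks of $\mathcal B$. If $0<\delta_1\le K/L$, then for some $\delta\le\delta_1$,*
$$\frac1{|\mathcal B|}\sum_{B\in\mathcal B}I_\delta(T;X_B\mid Z)\le\beta+\frac{H_0(T\mid Z)}{\delta_1|\mathcal B|}.$$

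*Proof.* Put $\psi=-\log\mathbb P_\delta(T\mid Z)$. Since $d\mu_\delta/d\delta=(\gamma-\mu_\delta)/(1-\delta)$, differentiating the finite sum for the entropy gives
$$(1-\delta)\frac{d}{d\delta}H_\delta(T\mid Z)=\sum_{B\in\mathcal B}\Big(\sum_G\gamma(G)\,\mathbb E_\delta[\psi\mid X_B=G]-H_\delta(T\mid Z)\Big).\tag{7}$$
We show that the term for $B$ is at most $\beta-I_\delta(T;X_B\mid Z)$. This suffices: if the conclusion failed for every $\delta\le\delta_1$, integration would give $H_{\delta_1}(T\mid Z)<0$. From here on we omit the subscript $\delta$ on probabilities and entropies.

*A located gadget is almost as informative as a revealed block.* Let $S$ be the entry pointers of $B$, indexed within the words of $Z$. Given $X_B=x$, the pair $(Z,S)$ is equivalent to a function $O_x$ of the paddings and the cells outside $B$. It consists of:

- the words of the lines that miss $B$;
- the parts of the other words before and after their segments;
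- the outer neighbours of the filled boundary cells of $x$.

If the notches of $G$ are empty in $x$, then $O_G$ determines $O_x$. In every case, $O_G$ and four more bits determine $O_x$. The block is independent of the outside, and $\mu_\delta$ is within total variation $\delta$ of $\mu$. Therefore
$$\begin{aligned}\sum_G\gamma(G)H(T\mid O_G)&\le\sum_x\mu_\delta(x)H(T\mid O_x)+O(1/w)\\&=H(T\mid Z,S,X_B)+O(1/w)\\&\le H(T\mid Z)-I(T;X_B\mid Z)+O(1/w).\end{aligned}\tag{8}$$

*Locating the gadget costs little.* Put $\pi(s)=\mathbb P(X_B=G,\,S=s\mid Z)$. On the event $X_B=G$ we have $\mathbb P(T\mid Z)\ge\pi(S)\,\mathbb P(T\mid O_G)$. Thus
$$\mathbb E[\psi\mid X_B=G]\le H(T\mid O_G)+\mathbb E[-\log\pi(S)\mid X_B=G].\tag{9}$$
Using Lemma 6 and the estimates $\hat a_\lambda$ for the $2w$ lines, define
$$f(s)=\mathbf 1[\mathsf{Found},\,s=\hat S]+\eta w^{-3}\prod_\lambda\frac1{4(1+|s_\lambda-\hat a_\lambda|)^2}.$$
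This function depends only on $Z$ and independent coins. Let $\eta'=\mathbb P(X_B=G)\ge\eta/2$. Then $\mathbb E\sum_sf(s)\le\eta'+2\eta w^{-3}$, and Jensen's inequality gives
$$\mathbb E\Big[\log\frac{f(S)}{\pi(S)}\Bigm|X_B=G\Big]\le\log\frac{\mathbb E\sum_sf(s)}{\eta'}\le4w^{-3}.$$
If $X_B=G$ and $\mathsf{Bad}$ fails, then $f(S)\ge1$. On $\mathsf{Bad}$,
$$-\log f(S)\le O(w^2)+2\sum_\lambda\log(1+|S_\lambda-\hat a_\lambda|).$$
Errors of size at most $W$ add only $O(w\log w)$. By (5), larger errors contribute $o(\eta/w)$ to the expectation. As $\mathbb P(\mathsf{Bad})\le\eta w^{-3}$, we get $\mathbb E[-\log f(S)\mid X_B=G]\le O(1/w)$.

So the last term of (9) is $O(1/w)$. Averaging (9) over $\gamma$ and using (8) gives the required bound in (7). ∎

### 5.3 The Benchmarks Agree

**Lemma 9.** $\varphi\le v$.

*Proof.* We apply Lemma 8 twice.

*No estimator is lucky.* For $y\in\Lambda'$, take $T=X_y$ and $\delta_1=L^{-3/2}$, and let $\mathcal B$ contain all blocks except that of $y$. By Lemma 8 and (1), for some $\delta\le\delta_1$,
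$$L^{-2}\sum_u\mathbb E_\delta\big|\operatorname{Cov}_\delta(X_u,X_y\mid Z)\big|\le\sqrt\beta+o(1).$$
By (6), $\mathbb P_\delta$ and $\mathbb P_0$ are within total variation $o(1)$. Their conditional laws given $Z$ are then within $o(1)$ on average. So the same bound holds under $\mathbb P_0$, uniformly in $y$. Since $w$ can be arbitrarily large,
$$L^{-4}\sum_{u,y\in\Lambda}\mathbb E_0\big|\operatorname{Cov}_0(X_u,X_y\mid Z)\big|\to0 .$$

For any estimator $g(Z)$, the term $(X_u-g_u)^2=(1-2g_u)X_u+g_u^2$ is affine in $X_u$. The conditional variance of the loss given $Z$ therefore tends to zero in mean. Its conditional mean is at least $\Phi_L$. By Lemma 7, for every $\varepsilon>0$,
$$\sup_g\mathbb P_0(\text{loss of }g<\varphi-\varepsilon)\to0.\tag{10}$$

*A few more gadgets replace the boundary.* Now let $\mathcal B$ contain all blocks. Let $T$ record the ring of $\Lambda'$ and, for each line through $\Lambda'$, the numbers of bits of its word before and after its segment in $\Lambda'$. This is a function of the paddings and the cells outside $\Lambda'$.

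By (5), each of these numbers has bounded entropy given $Z$, so $H_0(T\mid Z)=O(L)$. Take $\delta_1=K/L$, with $K$ large in terms of $w$. Lemma 8 gives a $\delta$ for which the average of $I_\delta(T;X_B\mid Z)$ is at most $2\beta$. By (6) and Cauchy–Schwarz, events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P_\delta$-probability.

On $\Lambda'$, the estimator $g^*_u=\mathbb E_0[X_u\mid\mathcal F_{\Lambda'}]$ is a function of $(Z,T)$. Extend it arbitrarily to the margin. If $B_r(u)\subset\Lambda'$, its mean squared distance from $\mathbb E_0[X_u\mid\mathcal F_{B_r(u)}]$ is at most $v-v_r$. The loss of the latter estimator tends to $v_r$ by the law of large numbers. Letting $r$ grow shows that the loss of $g^*$ tends to $v$ in $\mathbb P_0$-probability, and hence in $\mathbb P_\delta$-probability.

Thus $\mathbb E_\delta[X_u\mid Z,T]$ has expected loss at most $v+o(1)$ under $\mathbb P_\delta$. By (1), the estimator $\mathbb E_\delta[X_u\mid Z]$ has expected loss at most $v+\beta+o(1)$. But (10), transferred to $\mathbb P_\delta$, shows that this expected loss is at least $\varphi-o(1)$. So $\varphi\le v+\beta$, and we let $w\to\infty$. ∎

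*Proof of Theorem 1.* The algorithm has three steps.

1. Estimate the pointers by Lemma 4.
2. Tile the board, apart from a margin of width $(\log N)^{O(1)}$, by boxes of side $L=\lfloor\log\log N\rfloor$. Produce an excerpt for each box from the estimates.
3. In each box, output $\hat m_u=\mathbb E[X_u\mid Z]$, evaluated at that excerpt. Output $p$ on the margin and wherever this is undefined.

Step 3 sums over the $2^{O(L^2)}$ fillings of a box and its ring, so the total time is $N^{2+o(1)}$. By Section 5.1 and Lemma 9, the average of $\mathbb E(X_u-\hat m_u)^2$ is at most $\varphi_L+o(1)\le v+o(1)$. The output depends only on $(R,C)$ and independent coins, so
$$\mathbb E(X_u-\hat m_u)^2=\mathbb E(X_u-m_u)^2+\mathbb E(\hat m_u-m_u)^2 .$$
Together with (4), this proves the error bound. An inferable cell that is rounded wrongly has $|\hat m_u-m_u|\ge1/2$.

Finally, let $u$ be away from the margin, and place $B$ so that $u$ is a filled cell of a gadget. By Lemmas 4 and 6,
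$$\mathbb P(\mathsf{Found})\ge\eta(1-w^{-3}),\qquad \mathbb E[(1-m_u)\mathbf 1_{\mathsf{Found}}]=\mathbb P(X_u=0,\mathsf{Found})\le\eta w^{-3}.$$
For $w$ large in terms of $\varepsilon$, Markov's inequality gives $\mathbb P(m_u>1-\varepsilon)\ge\eta/2$. ∎

## 6 Phase Transition

Lemma 1 already shows that the near-complete inference seen in [7] at density 0.42 does not persist on large boards. A puzzle with $k$ non-inferable cells has at most $2^k$ solutions. At $p=0.42$ we have $(1-2p)h/\log2>0.15$, so by (2) more than 15% of the cells of a large board are non-inferable in expectation.

We now show that redundancy is necessary for any robust prediction. A *misprint* inserts, deletes or changes one number in a description.

**Theorem 2.** *If $\iota=0$, there is a random modification $D^*$ of the descriptions, with $o(N^2)$ misprints in expectation, such that*
$$\sum_u\mathbb E\big(\mathbb E[X_u\mid D^*]-p\big)^2=o(N^2).$$

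*Proof.* Let $\xi(X)$ list the words $(\tau_1,\dots,\tau_N)$ of the $2N$ lines. Its relative entropy from an array of independent Bernoulli($p$) bits equals the mutual information between its row words and its column words. Each word is determined by its description, its last board cell, and independent cells beyond the board. So this information is at most $I_N+2N\log2=o(N^2)$.

Marton's inequality [10] states that a law on $t$ bits, at relative entropy $\kappa$ from a product law, can be coupled to it with expected Hamming distance at most $\sqrt{t\kappa/2}$. Thus $\xi(X)$ can be coupled to an independent-bit array with $o(N^2)$ expected discrepancies.

Fix a large $k$ and put $d=\lceil N/k^2\rceil$. Let $\zeta$ be an independent-bit array with $2N$ words of length $N+kd$. For $1\le j\le k$, apply the coupling to positions $jd+1,\dots,jd+N$ of $\zeta$ to obtain $\xi^j$. Then draw $X^j$ conditionally on $\xi(X^j)=\xi^j$. Do this independently for each $j$, given $\zeta$. Each $X^j$ has the law of $X$.

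Let $D^*$ be the descriptions encoded by the first $\lfloor pN\rfloor$ bits of each word of $\zeta$. One edit to a tape costs at most two misprints. So in expectation $D^*$ is within $O(N^2/k)+o(N^2)$ misprints of the descriptions of every $X^j$.

We claim that $X^i$ and $X^j$ are nearly uncorrelated for $i\ne j$. Cover all but $O(N^2/k)$ cells by disjoint boxes of side $\lfloor d/2\rfloor$, each at distance at least $(k+1)d/p$ from the top and left edges. For such a box $B$, let $g_u$ be the conditional mean of $X^j_u$ given the information $\mathcal F_B$ of $X^j$. This information determines $\xi^j$, so
$$\operatorname{Cov}(X^i_u,X^j_u)=\operatorname{Cov}(X^i_u,g_u)\qquad(u\in B).$$

The field $g$ is a function of the ring and segments of $X^j$. Up to discrepancies, these segments occur in the tapes of $X^i$, shifted by $(j-i)d$. With high probability all pointers are within $N^{2/3}$ of their means. The shifted segments then lie in $\xi^i$ and avoid the segments of $X^i$ in $B$.

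Hence $g$ is determined by $X^i$ outside $B$ and data of entropy $o(N^2)$: the ring, the pointers, the discrepancies, and the whole box on the exceptional event. The cells of $X^i$ are independent, so
$$\sum_{u\in B}I(X^i_u;g)\le I(X^i_B;g)=o(N^2).$$
By (1), the covariances in $B$ sum to $o(N^2)$. Therefore
$$\sum_u\mathbb E\Big(\frac1k\sum_{j=1}^kX^j_u-p\Big)^2=O(N^2/k)+o(N^2).$$

Let the hidden board be $X^J$, where $J$ is uniform and independent of everything else. By Jensen's inequality, the same bound holds for $\sum_u\mathbb E(\mathbb E[X^J_u\mid D^*]-p)^2$. Now let $k$ grow slowly with $N$. ∎

**Corollary 1.** *Fix any $p\in(0,1)$. Suppose that some estimator, of arbitrary running time, predicts the cells with mean squared error at most $\alpha+o(1)$ under every modification with $o(N^2)$ expected misprints. Then an algorithm running in time $N^{2+o(1)}$ attains error at most $\alpha+o(1)$ from the correct descriptions.*

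*Proof.* If $\iota>0$, Theorem 1 attains the least possible error up to $o(1)$. If $\iota=0$, Theorem 2 gives $\alpha\ge pq$, which the constant prediction $p$ attains. ∎

## 7 Conclusion

On random boards of density at least 0.4998, an almost linear algorithm predicts cells asymptotically as well as listing every solution would. The method works whenever rows and columns are redundant, and without redundancy no advantage survives $o(N^2)$ adversarial misprints.

The results have limits. The constants are far too large for practical play. The algorithm neither certifies that a cell is inferable nor outputs a full solution. We have not shown that a positive fraction of cells is inferable near density one half, only that a positive fraction is nearly so. Nor have we shown that $\iota$ vanishes at any particular density. We conjecture that it vanishes up to a single threshold slightly below one half.
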